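# A Short Proof of the Lagrange Multiplier Characterization of Robust Best Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of a theorem of Jeyakumar, Wang and Li on best approximation in a real Hilbert space under uncertain continuous convex constraints. The theorem states that, if the characteristic cone of the constraints is closed and convex, then the strong conical hull intersection property (strong CHIP) at a robust feasible point is equivalent to the Lagrange multiplier characterization of best approximation at that point. We obtain the multipliers from one projection onto the characteristic cone, and the subgradients from the Hahn–Banach extension theorem. No conjugate calculus, weak topology or subdifferential formula is used. The same projection yields the asymptotic form of the theorem.

**Key words.** Robust optimization, best approximation, strong conical hull intersection property, characteristic cone, Lagrange multipliers

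## 1 Introduction

A basic question of constrained approximation in a real Hilbert space $X$ is whether the projection onto a set $C\cap D$ can be computed by perturbing the given point and projecting onto $C$ alone [3, 4, 10]. Here $C$ is closed and convex, and $D$ is described by convex inequalities. When the inequalities depend on uncertain parameters, robust optimization [2] requires them to hold for all admissible parameter values. This leads to the sets

$$D:=\{y\in X: g_i(y,v_i)\le 0,\ \forall v_i\in\mathcal V_i,\ i=1,\dots,m\},\qquad K:=C\cap D,$$

where each $\mathcal V_i$ is nonempty and each $g_i(\cdot,v_i):X\to\mathbb R$ is continuous and convex.

Jeyakumar, Wang and Li [11, Theorem 3.1] answered the question under the assumption that the *characteristic cone*

$$Q:=\bigcup_{\lambda_i\ge0,\ v_i\in\mathcal V_i}\operatorname{epi}\Big(\sum_{i=1}^m\lambda_i g_i(\cdot,v_i)\Big)^*$$

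is closed and convex. They showed that $\{C,D\}$ then has the strong CHIP at $x_0\in K$ if and only if the points $x$ with $P_K(x)=x_0$ are exactly those for which

$$x_0=P_C\Big(x-\sum_{i=1}^m\lambda_i l_i\Big)\ \text{ for some }\lambda_i\ge0,\ v_i\in\mathcal V_i,\ l_i\in\partial g_i(\cdot,v_i)(x_0)\text{ with }\sum_{i=1}^m\lambda_i g_i(x_0,v_i)=0. \tag{1.1}$$

Their proof rests on the formula for the epigraph of the conjugate of a supremum, a consequence of Fenchel–Moreau duality. It also uses the weak closedness of closed convex sets and the subdifferential sum rule. A second argument [11, Remark 3.3] invokes the Ioffe–Tikhomirov theorem and needs additional assumptions. Related descriptions of the normal cone to $D$ appear in [1, 12]. The recent treatment of infinite convex systems in [6, Lemma 4.1] again starts from the supremum formula.

Our aim is to prove the theorem, under its original hypotheses, from first principles. We quote only the existence and uniqueness of Hilbert space projections, the Hahn–Banach extension theorem and the Riesz representation theorem. The main step is to project a suitable point onto $Q$ and to turn the residual into a point of $D$ by an explicit formula, which forces the residual to vanish. The ingredients are classical. The closest antecedent of this step is the separation proof of the generalized Farkas lemma [7, 8], and Remark 3.1 explains what is borrowed and what is simplified.

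The paper is arranged as follows. Section 2 collects the tools. Section 3 proves the theorem and its asymptotic form. Section 4 shows that each of the two main steps corresponds to a classical result contained in the theorem. Section 5 closes with a question.

## 2 Preliminaries

All Hilbert spaces are real and are identified with their duals. Products carry the sum inner product. For a subset $W$ of a Hilbert space $H$, the polar

$$W^\circ:=\{h\in H:\langle h,w\rangle\le0,\ \forall w\in W\}$$

is a closed convex cone. If $W$ is nonempty, closed and convex, then each $x\in H$ has a unique nearest point $P_W(x)$ in $W$ [3, Chapter 3]. For a convex function $f:H\to\mathbb R$, we write

$$\partial f(z):=\{a\in H:\langle a,y-z\rangle\le f(y)-f(z),\ \forall y\in H\}.$$

The next two lemmas are standard. We include their short derivations.

**Lemma 2.1.** *Let $W\subseteq H$ be nonempty, closed and convex, and let $x\in H$.*

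(a) *A point $w_0\in W$ equals $P_W(x)$ if and only if $x-w_0\in(W-w_0)^\circ$.*

(b) *If $W$ is a cone, then $r:=x-P_W(x)$ satisfies $r\in W^\circ$ and $\langle x,r\rangle=\|r\|^2$.*

*Proof.* For $w\in W$ and $0<s\le1$,

$$\|x-w_0-s(w-w_0)\|^2-\|x-w_0\|^2=-2s\langle x-w_0,w-w_0\rangle+s^2\|w-w_0\|^2.$$

Taking $s=1$ gives sufficiency in (a). Dividing by $s$ and letting $s\downarrow0$ gives necessity. For (b), put $w_0=P_W(x)$, so that $\langle r,w-w_0\rangle\le0$ for all $w\in W$. The choices $w=0$ and $w=2w_0$ give $\langle r,w_0\rangle=0$, and both claims follow. □

We use the Hahn–Banach theorem in the form [15, Theorem III.5]: if $p$ is a real-valued convex function on a real vector space, then a linear functional dominated by $p$ on a subspace has a linear extension dominated by $p$ on the whole space.

**Lemma 2.2.** *Let $p:H\to\mathbb R$ be continuous and convex. Let $\varphi$ be a linear functional on a subspace $E$, with $\varphi\le p$ on $E$. Then there is $h\in H$ with $\langle h,\cdot\rangle=\varphi$ on $E$ and $\langle h,\cdot\rangle\le p$ on $H$. In particular, a continuous convex function $f:H\to\mathbb R$ has a subgradient at every point.*

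*Proof.* A linear extension dominated by $p$ is bounded above near $0$. It is therefore continuous, and the Riesz theorem represents it by some $h$. To obtain a subgradient at $z$, take $E=\{0\}$ and $p(y)=f(z+y)-f(z)$. □

From now on, $C$, $D$, $K$ and $Q$ are as in Section 1. Nothing is assumed about the nonempty sets $\mathcal V_i$ or about the dependence of $g_i$ on $v_i$.

**Definition 2.1. (Strong CHIP)** [3] The pair $\{C,D\}$ has the *strong CHIP* at $x_0\in K$ if

$$(K-x_0)^\circ=(C-x_0)^\circ+(D-x_0)^\circ.$$

For $\lambda\in\mathbb R^m_+$ and $v\in\prod_i\mathcal V_i$, put $L_{\lambda,v}:=\sum_{i=1}^m\lambda_i g_i(\cdot,v_i)$. Then $L_{\lambda,v}\le0$ on $D$. Since $f^*(a):=\sup_y\{\langle a,y\rangle-f(y)\}$, the definition of $Q\subseteq X\times\mathbb R$ reads

$$(a,\alpha)\in Q\iff\text{there are }\lambda,v\text{ with }\ \langle a,y\rangle-\alpha\le L_{\lambda,v}(y),\ \forall y\in X. \tag{2.1}$$

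In particular, $Q$ contains $0$ and is stable under multiplication by nonnegative scalars. Conjugates play no further role.

## 3 Robust Best Approximations via the Characteristic Cone

We first observe that $D$ is a slice of the polar of $Q$.

**Lemma 3.1.** *A point $z\in X$ lies in $D$ if and only if $(z,-1)\in Q^\circ$.*

*Proof.* If $z\in D$ and $(a,\alpha)\in Q$, then $\langle a,z\rangle-\alpha\le L_{\lambda,v}(z)\le0$ by (2.1).

Conversely, let $(z,-1)\in Q^\circ$, and fix $i$ and $v_i\in\mathcal V_i$. Choose $a\in\partial g_i(\cdot,v_i)(z)$ and put $\alpha:=\langle a,z\rangle-g_i(z,v_i)$. Then (2.1) holds with $\lambda$ the $i$-th unit vector, so $(a,\alpha)\in Q$. Hence $g_i(z,v_i)=\langle a,z\rangle-\alpha\le0$. □

**Theorem 3.1. (Multiplier Characterization)** [11] *Let $X$ be a real Hilbert space, let $C\subseteq X$ be closed and convex, and let each $g_i(\cdot,v_i):X\to\mathbb R$ be continuous and convex. Let $x_0\in K$, and assume that $Q$ is closed and convex. Then the following are equivalent.*

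(i) *$\{C,D\}$ has the strong CHIP at $x_0$.*

(ii) *For every $x\in X$, $x_0=P_K(x)$ holds if and only if (1.1) holds.*

*Proof.* Let

$$M:=\Big\{\sum_{i=1}^m\lambda_i l_i:\ \lambda_i\ge0,\ v_i\in\mathcal V_i,\ l_i\in\partial g_i(\cdot,v_i)(x_0),\ L_{\lambda,v}(x_0)=0\Big\}.$$

By Lemma 2.1(a), $x_0=P_K(x)$ means $x-x_0\in(K-x_0)^\circ$, while (1.1) means $x-x_0\in(C-x_0)^\circ+M$. Thus (ii) is the equality $(K-x_0)^\circ=(C-x_0)^\circ+M$, and it suffices to prove that $M=(D-x_0)^\circ$.

If $l=\sum_i\lambda_il_i\in M$ and $y\in D$, then $\langle l,y-x_0\rangle\le L_{\lambda,v}(y)-L_{\lambda,v}(x_0)\le0$. So $M\subseteq(D-x_0)^\circ$. For the reverse inclusion, fix $u\in(D-x_0)^\circ$.

*Step 1: the multipliers.* Put $w:=(u,\langle u,x_0\rangle)$, and write $r:=w-P_Q(w)=(d,-t)$. By Lemma 2.1(b), $r\in Q^\circ$ and $\langle w,r\rangle=\|r\|^2$. Set $\varepsilon:=1/(1+|t|)$ and $z:=x_0+\varepsilon(d-tx_0)$. Then

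$$(z,-1)=\varepsilon\,r+(1-\varepsilon t)\,(x_0,-1). \tag{3.1}$$

Both coefficients are positive, and both $r$ and $(x_0,-1)$ lie in $Q^\circ$. Hence $z\in D$ by Lemma 3.1. Since $w$ is orthogonal to $(x_0,-1)$, pairing (3.1) with $w$ gives

$$\varepsilon\|r\|^2=\langle u,z-x_0\rangle\le0.$$

So $r=0$, that is, $w\in Q$. By (2.1), there are $\lambda$ and $v$ with

$$\langle u,y-x_0\rangle\le L_{\lambda,v}(y),\qquad\forall y\in X. \tag{3.2}$$

Taking $y=x_0\in D$ shows that $L_{\lambda,v}(x_0)=0$.

*Step 2: the subgradients.* Define a continuous convex function on $X^m$ by

$$p(y_1,\dots,y_m):=\sum_{i=1}^m\lambda_i\big(g_i(x_0+y_i,v_i)-g_i(x_0,v_i)\big).$$

By (3.2), $p$ dominates the linear functional $(y,\dots,y)\mapsto\langle u,y\rangle$ on the diagonal of $X^m$. Lemma 2.2 gives $u_1,\dots,u_m\in X$ with $\sum_iu_i=u$ and $\sum_i\langle u_i,y_i\rangle\le p(y_1,\dots,y_m)$ on $X^m$. Setting all variables but the $i$-th equal to zero, we get

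$$\langle u_i,y\rangle\le\lambda_i\big(g_i(x_0+y,v_i)-g_i(x_0,v_i)\big),\qquad\forall y\in X.$$

If $\lambda_i>0$, then $l_i:=u_i/\lambda_i$ lies in $\partial g_i(\cdot,v_i)(x_0)$. If $\lambda_i=0$, then $u_i=0$, and we take any $l_i\in\partial g_i(\cdot,v_i)(x_0)$. Therefore $u=\sum_i\lambda_il_i\in M$. □

**Remark 3.1. (A Comparison with Earlier Arguments)** The reduction to $M=(D-x_0)^\circ$ is that of [11]. Lemma 2.1(b) is part of Moreau's decomposition theorem [14]. Step 2 is the classical Hahn–Banach argument for the Moreau–Rockafellar sum rule, which [11] uses without proof; see [13] for derivations of this kind.

The simplification lies in Lemma 3.1 and Step 1. Together they replace the supremum formula and the duality theory behind it, as well as the use of indicator functions, support functions and weak closures.

Passing to $X\times\mathbb R$ and moving from a known feasible point are ideas from the generalized Farkas lemma for linear systems [7, Theorem 3.1], [8, Theorem III.4.3.4]. The usual separation proof of that lemma first determines the sign of $t$. It then normalizes when $t>0$, and uses a recession direction when $t=0$. Identity (3.1) holds for every real $t$, so it needs neither these cases nor a passage to infinity. It also applies directly to $Q$, with no preliminary replacement of the convex system by a linear one.

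Some such device is needed. Testing only the polar vectors of the form $(z,-1)$, as in the arXiv version of [5, Theorem 3.4], does not suffice in general. On $\mathbb R$, the inequality $y\le0$ implies $0\cdot y\le1$, but $(0,1)$ is not in the closed cone generated by $(1,0)$.

The same projection proves the asymptotic form of the theorem. Let $\widehat Q$ be the closed convex hull of $Q$, and put

$$\widetilde M(x_0):=\{u\in X:(u,\langle u,x_0\rangle)\in\widehat Q\}.$$

**Theorem 3.2. (Asymptotic Characterization)** *Let $X$, $C$ and the $g_i$ be as in Theorem 3.1, and let $x_0\in K$. With no assumption on $Q$, the following are equivalent.*

(i) *$\{C,D\}$ has the strong CHIP at $x_0$.*

(ii) *For every $x\in X$, $x_0=P_K(x)$ holds if and only if $x_0=P_C(x-l)$ for some $l\in\widetilde M(x_0)$.*

*Proof.* As before, it suffices to show that $\widetilde M(x_0)=(D-x_0)^\circ$. The set $\widehat Q$ is a closed convex cone with the same polar as $Q$. If $u\in\widetilde M(x_0)$ and $y\in D$, then $(y,-1)\in\widehat Q^\circ$ by Lemma 3.1, so $\langle u,y-x_0\rangle\le0$. Conversely, if $u\in(D-x_0)^\circ$, the argument of Step 1 with $P_{\widehat Q}$ in place of $P_Q$ gives $(u,\langle u,x_0\rangle)\in\widehat Q$. □

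When $Q$ is convex, $\widehat Q$ is its closure and this is [11, Theorem 3.2]. The general statement can also be read off from formula (3.3) of [11].

## 4 Classical Results as Special Cases

We now show that neither step of the proof establishes more than the theorem demands. In both examples $C=X$ and $x_0=0$, so the strong CHIP holds trivially. Theorem 3.1 then says that $D^\circ=M$, provided that $Q$ is closed and convex.

**Example 4.1. (The Bipolar Theorem)** Let $S\subseteq\mathbb R^n$ be a nonempty closed convex cone. Take $X=\mathbb R^n$, $m=1$, $\mathcal V_1=S$ and $g_1(y,v)=\langle v,y\rangle$. Then $Q=S\times\mathbb R_+$ is closed and convex, $D=S^\circ$ and $M=S$. The theorem gives $S^{\circ\circ}=S$, whose standard proof is the kind of projection used in Step 1.

**Example 4.2. (The Sum Rule)** Let $h_1,\dots,h_m$ be continuous convex real-valued functions on a Hilbert space $Y$ with $h_i(0)=0$, and let $u\in\partial(\sum_ih_i)(0)$. On $X=Y\times\mathbb R^m$, take the constraints $g_i(y,s)=h_i(y)-s_i$, with no uncertainty. By (2.1),

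$$Q=\Big\{((a,b),\alpha):\ b\in-\mathbb R^m_+,\ \ \langle a,y\rangle+\sum_{i=1}^m b_ih_i(y)\le\alpha,\ \forall y\in Y\Big\}.$$

This is an intersection of closed half-spaces, so it is closed and convex. For $(y,s)\in D$,

$$\langle u,y\rangle-\sum_is_i\le\sum_i\big(h_i(y)-s_i\big)\le0,$$

so $(u,-1,\dots,-1)\in D^\circ$. The theorem writes this vector as $\sum_i\lambda_i(l_i,-e_i)$, where $l_i\in\partial h_i(0)$ and $e_i$ is the $i$-th unit vector. Hence every $\lambda_i$ equals $1$, and $u\in\sum_i\partial h_i(0)$. This is the sum rule proved in Step 2.

## 5 Conclusion and Further Research

For continuous convex constraints with a closed convex characteristic cone, the equivalence of the strong CHIP and the multiplier characterization follows from one projection and the Hahn–Banach theorem. The hypothesis on the cone is used only to apply Lemma 2.1(b) in Step 1. Since that step recovers the multipliers from a nearest point of $Q$, it is natural to ask whether approximate projections onto $Q$ lead to practical methods for computing them.
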